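\documentclass[reqno,12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\def\H{\mathcal{H}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\C{\mathfrak{C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\vt}{\mathbin{\bar\otimes}}

\begin{document}

\title[Mutual information of causally separated systems]{Asymptotically optimal continuity bound for the mutual information of causally separated systems under energy constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
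Starting from the optimal continuity bound for the von Neumann entropy in [Becker, Datta, Jabbour and Shirokov, arXiv:2410.02686], we study subsystems that have neither a density matrix nor a Hamiltonian of their own, such as regions of a quantum field. We assume only that the total Hamiltonian $H$ satisfies the Gibbs hypothesis, and that two von Neumann algebras still commute when one of them is evolved for a time shorter than $\delta$. We prove that their mutual information is finite in every state of finite mean energy $E$. It is at most the entropy $F_H(E)$ of the Gibbs state of that energy, provided that the temperature of this Gibbs state is at least $1/(2\delta)$. Neither the bound nor the threshold can be improved in general. We then prove a semicontinuity bound in which only one of the two states is constrained. At trace distance $\eps\to0$ it equals $(1+o(1))[\eps F_H(E/\eps)+2\eps\log(1/\eps)]$, and for every such $H$ some pair of algebras attains this asymptotics. Hamiltonians with continuous spectrum are treated under a local nuclearity assumption.
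\end{abstract}

\maketitle

\section{Introduction}

Continuity bounds tell us how well an information quantity is determined by approximate knowledge of a state. In finite dimensions, the bound of Fannes \cite{Fannes} for the von Neumann entropy was made sharp by Audenaert \cite{Aud}, and the sharp bound for the conditional entropy was found recently \cite{BCKLZ}. In infinite dimensions a constraint is needed. Winter \cite{Winter} obtained bounds for states of mean energy at most $E$, for any Hamiltonian $H$ satisfying the Gibbs hypothesis. Becker, Datta, Jabbour and Shirokov \cite{BDJS} found the exact modulus of continuity of the entropy in this setting, and showed that a one-sided estimate needs the constraint on one state only. Their bound at trace distance $\eps$ is governed by $\eps F_H(E/\eps)$, where $F_H(E)$ is the entropy of the Gibbs state of energy $E$.

When these results and their multipartite relatives \cite{QC} are applied to a subsystem, the subsystem must be a tensor factor with its own Hamiltonian. A region of a relativistic quantum field is not of this kind. Its observables typically form a type III von Neumann algebra \cite{BDF}, and its entropy is infinite. Only the whole system has a Hamiltonian. The standard substitute for the entropy is the mutual information of two regions at positive distance.

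Rigorous results on this quantity concern special states. Longo and Xu \cite{LX} computed it in the vacuum of free fermions. Hollands and Sanders \cite{HS} bounded a smaller quantity, the relative entropy of entanglement, in vacuum, thermal and charged states. Panebianco and Wegener \cite{PW} proved finiteness of the mutual information under a nuclearity assumption on the modular operator of the state in question. In conformal field theory, where the vacuum modular group is geometric, the vacuum mutual information has been bounded by a partition function \cite{CFTbound,Jia,Xu}. We know of no earlier bound covering all states of finite energy, and of no continuity bound.

Our aim is to show that the setting of \cite{BDJS} survives the loss of the tensor product, with causality taking its place. Suppose that $H$ satisfies the Gibbs hypothesis and has ground energy zero, and that no signal passes between two algebras in a time shorter than $\delta$. We prove that their mutual information obeys
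\begin{equation}\label{intro}
I(\rho)\le\beta\Tr H\rho+\log\Tr e^{-\beta H}\qquad\text{for all states $\rho$ and all }0<\beta\le2\delta .
\end{equation}
We also determine, to leading order and for each $H$, the worst-case modulus of continuity of $I$ on states of bounded energy. No symmetry, spacetime dimension or form of interaction is assumed. (For a conformal vacuum, the bounds in \cite{Jia,Xu} use the symmetry and can be smaller than \eqref{intro}.)

Several ingredients of the proof have earlier sources. Continuing a correlation function through the time interval on which a commutator vanishes is the method of Fredenhagen's cluster theorem \cite{Fred}. It was used to derive the split property and modular nuclearity in \cite{BDF,BDL1}. Estimating correlations by a Hilbert--Schmidt norm in modular $L^2$ spaces goes back to \cite{BDL2}, and is used in \cite{Xu}. Frenkel's formula was first applied to continuity bounds in \cite{BLT}, and our comparison state is inspired by \cite{BCKLZ}. The main new step is to continue a \emph{determinant} of correlation functions in physical time and modular time at once. This compares all singular values of the correlation matrix with the eigenvalues of $e^{-\delta H}$, without any knowledge of the modular groups.

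\bigskip
\noindent\textbf{Organization of the paper and summary of the results}:
\begin{itemize}
\item Section~\ref{sec:pre} defines causal pairs of algebras and lists the facts about relative entropy that we use.
\item Section~\ref{sec:main} states the energy bound (Theorem~\ref{EB}), the semicontinuity and continuity bounds (Theorem~\ref{SCB} and Corollary~\ref{CB}), and their versions for continuous spectrum (Theorem~\ref{IV}). It ends with examples from field theory.
\item Section~\ref{sec:proof} contains the proofs. They rest on a correlation inequality for states with an energy cutoff (Proposition~\ref{key}) and on a tail estimate (Proposition~\ref{tail}).
\end{itemize}

\section{Preliminaries}\label{sec:pre}

Throughout, $\H$ is a separable infinite-dimensional Hilbert space, and $H$ is a densely defined self-adjoint operator whose spectrum has infimum $0$. Logarithms are natural. We write
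\[
\C_{H,E}=\{\rho\text{ a state on }\H\mid\Tr H\rho\le E\},\qquad Z(\beta)=\Tr e^{-\beta H}\in[1,+\infty].
\]
If $Z(\beta)$ is finite for some $\beta$, then $H$ has an eigenbasis with eigenvalues $0=h_0\le h_1\le\cdots$. The \emph{Gibbs hypothesis} is the condition that $Z(\beta)<\infty$ for all $\beta>0$. In that case, for $E>0$,
\begin{equation}\label{F}
F_H(E)\doteq\sup_{\rho\in\C_{H,E}}S(\rho)=\min_{\beta>0}\{\beta E+\log Z(\beta)\},
\end{equation}
where $S$ is the von Neumann entropy. The minimizer $\beta_H(E)$ is the inverse temperature of the Gibbs state of energy $E$, and decreases to $0$ as $E\to\infty$. The function $F_H$ is concave and unbounded, and $F_H(E)=o(E)$ as $E\to\infty$ \cite[Proposition~1]{EC}.

\begin{defi}[Causal pair]
Let $\delta>0$. Two von Neumann algebras $\M,\N$ on $\H$ form a \emph{$\delta$-causal pair} if
\[
[a,e^{itH}be^{-itH}]=0\qquad\text{for all }a\in\M,\ b\in\N,\ |t|<\delta .
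\]
\end{defi}

A positive trace-class operator $\rho$ restricts to functionals $\rho_\M$ and $\rho_\N$ on the two algebras. It also defines a positive functional $\rho_{\M\N}(a\otimes b)=\Tr\rho\,ab$ on the algebraic tensor product $\M\odot\N$. We call $\rho_{\M\N}$ \emph{normal} if it extends to a normal positive functional on the von Neumann tensor product $\M\vt\N$. This will be proved under our assumptions. The \emph{mutual information} of a state $\rho$ is then
\[
I(\rho)=D(\rho_{\M\N}\|\rho_\M\otimes\rho_\N),
\]
where $D$ is Araki's relative entropy.

For normal states, $D$ is additive on tensor products and obeys Pinsker's inequality $D(\omega\|\tau)\ge\frac12\|\omega-\tau\|^2$. Moreover \cite[Chapter~5]{OP},
\begin{gather}
D(\omega\|\tau)\le\log\lambda\quad\text{if }\omega\le\lambda\tau,\label{dom}\\
D(\omega\|\varphi\otimes\chi)=D(\omega\|\omega_\M\otimes\omega_\N)+D(\omega_\M\|\varphi)+D(\omega_\N\|\chi).\label{chain}
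\end{gather}
For positive functionals put $T_\gamma(\omega\|\tau)=\sup_{0\le X\le1}\{\omega(X)-\gamma\tau(X)\}\ge0$. Frenkel's formula \cite{Frenkel} reads
\begin{equation}\label{frenkel}
D(\omega\|\tau)=\int_0^\infty T_{e^L}(\omega\|\tau)\,dL+\int_1^\infty T_\gamma(\tau\|\omega)\,\frac{d\gamma}{\gamma^2}.
\end{equation}
It holds for normal states on any von Neumann algebra \cite{CFLS}, \cite[Theorem~6.5]{KSLC}.

\section{Main results}\label{sec:main}

\begin{theo}[Energy bound for the mutual information of a causal pair]\label{EB}
\leavevmode

(A) Let $(\M,\N)$ be a $\delta$-causal pair, and let $\beta\in(0,2\delta]$ satisfy $Z(\beta)<\infty$. Then $\rho_{\M\N}$ is normal for every state $\rho$, and
\begin{equation}\label{EB1}
I(\rho)\le\beta\Tr H\rho+\log Z(\beta).
\end{equation}
In particular, under the Gibbs hypothesis, every $\rho\in\C_{H,E}$ with $E>0$ satisfies
\begin{equation}\label{EB2}
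I(\rho)\le\begin{cases}F_H(E)&\text{if }\beta_H(E)\le2\delta,\\ 2\delta E+\log Z(2\delta)&\text{if }\beta_H(E)\ge2\delta.\end{cases}
\end{equation}

(B) For every $H$ satisfying the Gibbs hypothesis there is a pair, $\delta$-causal for all $\delta$, such that the maximum of $I$ on $\C_{H,E}$ equals $F_H(E)$ for all $E>0$.

(C) For any $\delta>0$ and $\beta>2\delta$, there are a Hamiltonian satisfying the Gibbs hypothesis and a $\delta$-causal pair for which \eqref{EB1} fails in the ground state.
\end{theo}

\begin{rem}
Inequality \eqref{EB1} uses the partition function at one temperature only. It therefore also covers systems with a maximal (Hagedorn) temperature $1/\beta_*$, as soon as $\delta>\beta_*/2$.
\end{rem}

In the next theorem we write $R(x)=7\log(1+x)+20$.

\begin{theo}[Semicontinuity bound for the mutual information of a causal pair]\label{SCB}
Let $E>0$.

(A) Let $(\M,\N)$ and $\beta$ be as in Theorem~\ref{EB}(A), and let $\rho\in\C_{H,E}$ and $\eps\in(0,1]$. Then
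\begin{equation}\label{SCB1}
I(\rho)-I(\sigma)\le\beta E+\eps\log Z(\beta)+2\eps\log\frac1\eps+\eps R(\beta E/\eps)
\end{equation}
for every state $\sigma$, of any energy, such that $\frac12\|\rho_{\M\N}-\sigma_{\M\N}\|\le\eps$. The left-hand side may be $-\infty$. If the Gibbs hypothesis holds and $\beta_H(E/\eps)\le2\delta$, as is the case for all small $\eps$, then
\begin{equation}\label{SCB2}
I(\rho)-I(\sigma)\le\eps F_H(E/\eps)+2\eps\log\frac1\eps+\eps R\big(F_H(E/\eps)\big).
\end{equation}

(B) The bound \eqref{SCB2} is asymptotically optimal for each $H$ satisfying the Gibbs hypothesis. There is a pair, $\delta$-causal for all $\delta$, such that, as $\eps\to0$,
\[
\sup_{\substack{\rho,\sigma\in\C_{H,E}\\ \frac12\|\rho-\sigma\|_1\le\eps}}\big(I(\rho)-I(\sigma)\big)=(1+o(1))\Big(\eps F_H(E/\eps)+2\eps\log\frac1\eps\Big).
\]
\end{theo}

\begin{rem}\label{remR}
We have $\|\rho_{\M\N}-\sigma_{\M\N}\|\le\|\rho-\sigma\|_1$, so part (A) applies whenever the trace distance is at most $\eps$. The states need only be close on the two algebras, however. The last term of \eqref{SCB2} is negligible compared with the first as $\eps\to0$, because $F_H$ is unbounded. All three terms tend to zero, because $F_H(E)=o(E)$.
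\end{rem}

Exchanging the two states gives a two-sided bound.

\begin{corr}[Continuity bound for the mutual information of a causal pair]\label{CB}
Under the Gibbs hypothesis, the mutual information of any $\delta$-causal pair is finite and uniformly continuous on every set $\C_{H,E}$. For $\rho,\sigma\in\C_{H,E}$, the bounds of Theorem~\ref{SCB}(A) hold for $|I(\rho)-I(\sigma)|$.
\end{corr}

In infinite volume $H$ has continuous spectrum, and $Z(\beta)=\infty$. A local substitute for the partition function is provided by the maps introduced by Buchholz and Porrmann \cite{BP}. Suppose that
\begin{equation}\label{nuc}
\begin{gathered}
e^{-\beta H/3}ae^{-\beta H/3}=\sum_n\ell_n(a)Y_n\quad\text{for all }a\in\M,\\
N(\beta)\doteq\Big(\sum_n\|Y_n\|^{2/3}\Big)^{3/2}<\infty,
\end{gathered}
\end{equation}
where the $\ell_n$ are normal functionals of norm one on $\M$ and the $Y_n$ are bounded operators. Nothing similar is required of $\N$, which may belong to an unbounded region. We take \eqref{nuc} as a hypothesis and do not verify it in models.

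\begin{theo}[Bounds for Hamiltonians with arbitrary spectrum]\label{IV}
Let $(\M,\N)$ be a $\delta$-causal pair satisfying \eqref{nuc} for some $\beta\in(0,2\delta]$. Then $\rho_{\M\N}$ is normal for every state $\rho$. Inequality \eqref{EB1} holds with $N(\beta)$ in place of $Z(\beta)$, and \eqref{SCB1} holds with $\eps^{-1/2}N(\beta)$ in place of $Z(\beta)$. If \eqref{nuc} holds for arbitrarily small $\beta$, then $I$ is uniformly continuous on every set $\C_{H,E}$.
\end{theo}

\begin{exam}
Consider a relativistic field theory on a static compact space of dimension $n$. The observable algebras of two regions at light travel time $\delta$ from each other form a $\delta$-causal pair. Suppose that $\log Z(\beta)=O(\beta^{-n})$ as $\beta\to0$, as in the Stefan--Boltzmann law. Taking $\beta=\eps^{1/(n+1)}$ in \eqref{SCB1} shows that $I$ is H\"older continuous on $\C_{H,E}$ with exponent $1/(n+1)$.
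\end{exam}

\begin{exam}
Consider a local conformal net on the circle, with $H=L_0$. Let $\M$ and $\N$ belong to the two arcs left after removing gaps of length $\delta<\pi$ centred at the angles $0$ and $\pi$. Under Cardy's law $\log Z(\beta)\sim\pi^2c/(6\beta)$, the modulus of continuity of $I$ on $\C_{H,E}$ is, by \eqref{SCB1}, at most
\begin{equation}\label{cardy}
(1+o(1))\,2\pi\sqrt{cE\eps/6}\qquad(\eps\to0).
\end{equation}

We show that for the even part of one complex free fermion ($c=1$) the modulus is at least $1-\delta/\pi$ times \eqref{cardy}. Thus the leading constant in Theorem~\ref{SCB} cannot be lowered for local algebras of quantum fields either.

In the Fermi net, the vacuum $\Omega$ has mutual information $-\frac13\log\sin(\delta/2)$ \cite[Theorem~3.18]{LX}. Passing to the even subalgebras amounts to an average over $\mathbb Z_2^2$ that preserves the product state. This lowers the value by at most $\log4$ \cite[Theorem~2.2]{LX}.

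Put $\Lambda=\sqrt{24E/\eps}$. Choose a smooth, even, $\pi$-periodic function $d$ with $|d'|\le1$ and $|d(\theta)-\operatorname{dist}(\theta,\pi\mathbb Z)|\le1/\Lambda$. Let $\kappa$ be the circle diffeomorphism with $\kappa(0)=0$ and $\kappa'\propto e^{\Lambda d}$, and let $U(\kappa)$ implement it. By the transformation law of the stress tensor \cite{FH}, the vector $\Omega_\kappa=U(\kappa)^*\Omega$ has mean energy
\[
\frac1{48\pi}\int_0^{2\pi}\big((\kappa''/\kappa')^2-\kappa'^2+1\big)\,d\theta\le\frac{\Lambda^2}{24}=\frac E\eps .
\]
The map $\kappa$ shrinks both gaps to length $O(e^{-\Lambda(\pi-\delta)/2})$. Hence $\Omega_\kappa$ has mutual information at least $\Lambda(\pi-\delta)/6-O(1)$.

Now let $\sigma=\proj\Omega$ and $\rho=(1-\eps)\sigma+\eps\proj{\Omega_\kappa}$. By Donald's identity \cite[Chapter~5]{OP}, \eqref{dom} and \eqref{chain}, mixing lowers the average mutual information by at most the binary entropy of $\eps$. Therefore $I(\rho)-I(\sigma)\ge\eps\Lambda(\pi-\delta)/6-O(\eps\log(1/\eps))$, which is the claim.
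\end{exam}

\section{Some auxiliary results and proofs of the theorems}\label{sec:proof}

Replacing $H$ by $\beta H$ turns a $\delta$-causal pair into a $(\delta/\beta)$-causal one. In the proofs of all upper bounds we therefore take $\beta=1$ and $\delta=1/2$, and write $Z=Z(1)$. We assume $Z<\infty$ until Section~\ref{sec:IV}.

\subsection{Preliminary results: Correlation bounds}

For a state $\rho$, define the time average
\[
\bar\rho=\int_{\mathbb R}e^{isH}\rho e^{-isH}\,\mu(ds),\qquad\mu(ds)=\frac{ds}{2\pi(\frac14+s^2)} .
\]
Here $\mu$ is a probability measure, and $\int e^{isx}\mu(ds)=e^{-|x|/2}$.

\begin{lemm}\label{avg}
For every compactly supported Lipschitz function $g:\mathbb R\to\mathbb C$,
\[
g(H)\rho\,g(H)^*\le\Big(\int_{\mathbb R}\big(\tfrac14|g|^2+|g'|^2\big)dx\Big)\bar\rho .
\]
\end{lemm}

\begin{proof}
It suffices to treat $\rho=\proj\xi$. Write $g(x)=\int\hat g(s)e^{isx}ds$. For any vector $\phi$, the Cauchy--Schwarz inequality gives
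\[
|\langle\phi,g(H)\xi\rangle|^2\le2\pi\int(\tfrac14+s^2)|\hat g(s)|^2ds\cdot\int|\langle\phi,e^{isH}\xi\rangle|^2\mu(ds).
\]
The claim follows from Plancherel's theorem.
\end{proof}

For $u\ge0$, let $f_u$ equal $1$ on $[0,u]$, vanish outside $(-1,u+1)$, and be linear on $[-1,0]$ and $[u,u+1]$. Put
\[
\rho^{(u)}=f_u(H)\rho f_u(H),\qquad\tau_0=\bar\rho_\M\otimes\bar\rho_\N,\qquad K_u=(u+7)^2e^{u+1}Z .
\]

\begin{prop}[Correlation inequality under an energy cutoff]\label{key}
For every state $\rho$, the functional $\rho_{\M\N}$ is normal. For all $u\ge0$ and all self-adjoint $X\in\M\vt\N$,
\begin{equation}\label{keyeq}
\big|\rho^{(u)}_{\M\N}(X)\big|^2\le K_u\,\tau_0(X^2).
\end{equation}
\end{prop}

\begin{prop}[Tail estimate under a mean energy constraint]\label{tail}
For $\rho\in\C_{H,E}$, $\eta\in(0,1]$ and $L_0\in\mathbb R$,
\[
\int_{L_0}^\infty T_{e^L}(\rho_{\M\N}\|\tau_0)\,dL\le(1+3\eta)E+e^{6-L_0}\eta^{-5}Z .
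\]
\end{prop}

\subsection{Proof of Proposition~\ref{key}}\label{sec:key}

In Steps 1--3, $\rho=\proj\xi$ is pure, $\psi=f_u(H)\xi$, and $X\in\M\odot\N$.

\smallskip
\emph{Step 1: Reduction to singular values.}
Let $\varphi\ge\bar\rho_\M$ and $\chi\ge\bar\rho_\N$ be faithful normal positive functionals. For real $t$, apply Lemma~\ref{avg} to $g(x)=e^{-itx}f_u(x)$. Since $\int f_u^2=u+\frac23$ and $\int f_u'^2=2$, we get, for $a\in\M$ and $b\in\N$,
\begin{equation}\label{lam}
\begin{gathered}
\|a\psi\|^2\le\lambda(0)\varphi(a^*a),\qquad\|be^{-itH}\psi\|^2\le\lambda(t)\chi(b^*b),\\
\lambda(t)=(\tfrac14+t^2)(u+\tfrac23)+2 .
\end{gathered}
\end{equation}

Let $\Omega_\varphi$, $\Delta_\varphi$ and $\alpha^\varphi$ be the GNS vector, modular operator and modular group of $\varphi$ \cite{Tak}. Let $\M_0$ be the $*$-algebra of elements that are entire for $\alpha^\varphi$. We give it the Hilbert norm $\|a\|_\varphi=\|\Delta_\varphi^{1/4}a\Omega_\varphi\|$. The identities $\alpha^\varphi_z(a)\Omega_\varphi=\Delta_\varphi^{iz}a\Omega_\varphi$ and $\|a^*\Omega_\varphi\|=\|\Delta_\varphi^{1/2}a\Omega_\varphi\|$ give
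\begin{equation}\label{kms}
\|a\|_\varphi=\begin{cases}\|\alpha_z^\varphi(a)^*\Omega_\varphi\|&\text{if }\im z=\frac14,\\ \|\alpha_z^\varphi(a)\Omega_\varphi\|&\text{if }\im z=-\frac14.\end{cases}
\end{equation}
We use the same notation for $\N$ and $\chi$.

Assume first that $X\in V\otimes W$, with finite-dimensional subspaces $V\subset\M_0$ and $W\subset\N_0$. By the singular value decomposition, there are orthonormal bases $a_0,a_1,\dots$ of $V$ and $b_0,b_1,\dots$ of $W$ in which the matrix $\langle\psi,a_ib_j\psi\rangle$ is diagonal, with entries $s_0\ge s_1\ge\dots\ge0$. Write $X=\sum x_{ij}a_i\otimes b_j$. The functional $\varphi\otimes\chi$ has GNS vector $\Omega=\Omega_\varphi\otimes\Omega_\chi$ and modular operator $\Delta=\Delta_\varphi\otimes\Delta_\chi$. For $X=X^*$ it follows that
\[
\sum_{i,j}|x_{ij}|^2=\|\Delta^{1/4}X\Omega\|^2\le\|X\Omega\|\,\|\Delta^{1/2}X\Omega\|=(\varphi\otimes\chi)(X^2).
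\]
Consequently,
\begin{equation}\label{HS}
\big|\rho^{(u)}_{\M\N}(X)\big|^2=\Big|\sum_js_jx_{jj}\Big|^2\le\Big(\sum_js_j^2\Big)(\varphi\otimes\chi)(X^2).
\end{equation}

\smallskip
\emph{Step 2: An analytic determinant.}
On the unit disc define
\[
z(\zeta)=\frac1{2\pi}\log\frac{1+\zeta}{1-\zeta},\qquad t(\zeta)=\frac\zeta{1+\zeta^2},\qquad r(\zeta)=\frac12\,\frac{1-\zeta^2}{1+\zeta^2}.
\]
The function $z$ maps the disc onto the strip $|\im z|<\frac14$. The function $t$ maps the real diameter onto $(-\frac12,\frac12)$. Both $\im z$ and $\im t$ have the sign of $\im\zeta$. We have $r\pm it=\frac12(1\pm i\zeta)/(1\mp i\zeta)$, which has modulus at most $\frac12$ when $\pm\im\zeta\ge0$. Taking real parts gives
\begin{equation}\label{rt}
\big|\re r-|\im t|\big|\le\tfrac12 .
\end{equation}

Fix $k\le\min\{\dim V,\dim W\}$. For $0\le i,j<k$ put $A_i=\alpha^\varphi_{z}(a_i)$ and $B_j=\alpha^\chi_{-z}(b_j)$. These are analytic functions of $\zeta$ with values in $\M$ and $\N$. They are bounded in operator norm, because the modular groups are isometric for real arguments. Define a $k\times k$ matrix by
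\begin{equation}\label{G}
G_{ij}(\zeta)=\begin{cases}\big\langle A_i^*\psi,\;e^{itH}B_je^{-itH}\psi\big\rangle&\text{if }\im\zeta\ge0,\\[2pt] \big\langle B_j^*e^{-i\bar tH}\psi,\;e^{-itH}A_i\psi\big\rangle&\text{if }\im\zeta\le0.\end{cases}
\end{equation}
The vector $\psi$ has energy support in $[0,u+1]$, and $H\ge0$. Hence each line is continuous on its domain and analytic in the interior. On the real diameter the two lines differ by $\langle\psi,[A_i,e^{itH}B_je^{-itH}]\psi\rangle$, which vanishes by causality. By Morera's theorem, $G$ is analytic in the disc. At the centre, $\det G(0)=s_0\cdots s_{k-1}$.

For vectors $v_i,w_j$ and a bounded operator $Y$,
\begin{equation}\label{wedge}
\big|\det[\langle v_i,Yw_j\rangle]\big|\le\|{\textstyle\bigwedge^k}Y\|\prod_{j<k}\|v_j\|\,\|w_j\| .
\end{equation}
The norm of the exterior power is at most $\|Y\|^k$. For compact $Y$ it is the product of the $k$ largest singular values. Off the diameter, the middle operator $e^{\pm itH}$ in \eqref{G} has singular values $e^{-h_j|\im t|}$. The vectors $e^{-itH}\psi$ and $e^{-i\bar tH}\psi$ appearing there have norm at most $e^{(u+1)|\im t|}$. Thus, with $C$ independent of $\zeta$,
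\[
|\det G(\zeta)|\le Ce^{-d_k|\im t|},\qquad d_k=\sum_{j<k}(h_j-u-1).
\]
By \eqref{rt}, the analytic function $\Theta=e^{d_kr}\det G$ is bounded in the disc, whatever the sign of $d_k$.

\smallskip
\emph{Step 3: Boundary values.}
The function $\Theta$ extends continuously to each boundary point $e^{i\theta}\ne\pm1,\pm i$. At such a point $\re r=0$, the time $t=1/(2\cos\theta)$ is real, and $\im z=\pm\frac14$.

On the upper semicircle, \eqref{lam} and \eqref{kms} give $\|A_i^*\psi\|^2\le\lambda(0)$ and $\|B_je^{-itH}\psi\|^2\le\lambda(t)$. On the lower semicircle they give the same bounds for $A_i\psi$ and $B_j^*e^{-itH}\psi$. By \eqref{wedge},
\[
|\Theta(e^{i\theta})|^{2/k}\le\lambda(0)\lambda(t)\le\frac{u+\frac{26}3}4\cdot\frac{u+\frac{14}3}{2\cos^2\theta}\le\frac{(u+7)^2}{8\cos^2\theta}.
\]
For a bounded analytic function, $\log|\Theta(0)|$ is at most the mean of $\log|\Theta|$ over the circle (Jensen's inequality). The mean of $\log\cos^{-2}\theta$ is $\log4$, and $r(0)=\frac12$. We obtain
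\[
\prod_{j<k}s_j^2\le\prod_{j<k}\tfrac12(u+7)^2e^{u+1-h_j}\qquad\text{for every }k .
\]
Both sequences of factors are non-increasing. Weak log-majorization implies weak majorization \cite[Chapter~II]{Bhatia}, so $\sum_js_j^2\le K_u/2$.

Insert this in \eqref{HS}. A general self-adjoint $X\in\M\odot\N$ is a finite sum of tensor products of self-adjoint elements. Gaussian averages of these elements along the modular groups are self-adjoint, entire and uniformly bounded, and converge to them $\sigma$-strongly. So the inequality extends to such $X$. Letting $\varphi\to\bar\rho_\M$ and $\chi\to\bar\rho_\N$ in norm, we obtain \eqref{keyeq} on $\M\odot\N$ for pure $\rho$, with $K_u/2$ in place of $K_u$.

\smallskip
\emph{Step 4: Mixed states.}
Let $\rho=\sum_np_n\proj{e_n}$ be a spectral decomposition. Put $P=\proj\xi$, where $\xi=\sum_n\sqrt{p_n}\,e^{i\theta_n}e_n$ and the phases $\theta_n$ are independent and uniform. Then $\mathbb EP=\rho$. With $\mathbb F$ the swap operator,
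\[
\mathbb E(P\otimes P)=(1+\mathbb F)(\rho\otimes\rho)-\sum_np_n^2\proj{e_n\otimes e_n}\le2\rho\otimes\rho .
\]
Time averaging of each factor preserves this inequality. Since $X^2$ is a positive operator on $\H\otimes\H$, it follows that
\[
\big|\rho^{(u)}_{\M\N}(X)\big|^2\le\mathbb E\big|P^{(u)}_{\M\N}(X)\big|^2\le\tfrac12K_u\,\mathbb E(\bar P_\M\otimes\bar P_\N)(X^2)\le K_u\tau_0(X^2).
\]

\smallskip
\emph{Step 5: Normality.}
Suppose that $\rho$ has bounded energy support, so that $\rho=\rho^{(u)}$ for some $u$. Let $(\pi,\Omega_0)$ be the GNS representation of the normal functional $\tau_0$ on $\M\vt\N$. By Step 4 and the Riesz theorem for real Hilbert spaces, there is a vector $\phi$ such that $\rho_{\M\N}(X)=\re\langle\phi,\pi(X)\Omega_0\rangle$ for all self-adjoint $X\in\M\odot\N$. This gives a normal extension. It is unique, and it is positive by Kaplansky's density theorem.

On trace-class operators of bounded energy support, the linear map $\rho\mapsto\rho_{\M\N}$ is thus positive and preserves the value at the identity. It is therefore contractive on self-adjoint elements, and extends by continuity to all trace-class operators. Finally, Kaplansky's theorem extends \eqref{keyeq} to all self-adjoint $X\in\M\vt\N$. \qed

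\subsection{Proof of Proposition~\ref{tail}}

Let $p(u)$ be the probability that $H>u$ in the state $\rho$. Then $\int_0^\infty p(u)\,du\le E$.

Take $X\in\M\vt\N$ with $0\le X\le1$. By Step 5 there is an operator $0\le\hat X\le1$ on $\H$ such that $\omega_{\M\N}(X)=\Tr\omega\hat X$ for all states $\omega$. Split $\rho^{1/2}=f_u(H)\rho^{1/2}+(1-f_u(H))\rho^{1/2}$. The triangle inequality for the Hilbert--Schmidt norm of $\hat X^{1/2}\rho^{1/2}$ gives
\[
\rho_{\M\N}(X)^{1/2}\le\rho^{(u)}_{\M\N}(X)^{1/2}+p(u)^{1/2}.
\]
Square this, and use $1+1/\eta\le2/\eta$, inequality \eqref{keyeq} and $X^2\le X$. For any $\gamma>0$ we get
\[
\rho_{\M\N}(X)\le(1+\eta)p(u)+\frac2\eta\sqrt{K_u\tau_0(X)}\le(1+\eta)p(u)+\frac{K_u}{\eta^2\gamma}+\gamma\tau_0(X).
\]
Choose $\gamma=e^L$ with $L=L_0+(1+\eta)u$. Since $u+7\le(7/\eta)e^{\eta u/7}$,
\[
T_{e^L}(\rho_{\M\N}\|\tau_0)\le(1+\eta)p(u)+49\,e^{1-L_0}\eta^{-4}Ze^{-5\eta u/7}.
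\]
Now integrate, with $dL=(1+\eta)\,du$. The claim follows because $(1+\eta)^2\le1+3\eta$ and $2\cdot\frac75\cdot49e<e^6$. \qed

\subsection{Proof of Theorem~\ref{EB}}

A) Normality is part of Proposition~\ref{key}. We may assume that $E=\Tr H\rho$ is finite. Put $\eta=1/(1+E)$ and $L_0=\log(e^6\eta^{-5}Z)$. For states we have $T_\gamma\le1$. So \eqref{chain}, \eqref{frenkel} and Proposition~\ref{tail} give
\begin{equation}\label{rough}
\begin{aligned}
I(\rho)\le D(\rho_{\M\N}\|\tau_0)&\le L_0+(1+3\eta)E+2\\
&\le E+\log Z+5\log(1+E)+11 .
\end{aligned}
\end{equation}
The $n$-fold tensor powers of $\M$ and $\N$ form a $\frac12$-causal pair for the sum of $n$ copies of $H$, whose partition function is $Z^n$. Applying \eqref{rough} to $\rho^{\otimes n}$ yields
\[
nI(\rho)\le nE+n\log Z+5\log(1+nE)+11 .
\]
Dividing by $n$ and letting $n\to\infty$ proves \eqref{EB1}. Taking $\beta=\min\{\beta_H(E),2\delta\}$ gives \eqref{EB2}.

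\smallskip
B) Let $\M=\N$ be the algebra of operators that are diagonal in an eigenbasis of $H$. It is abelian and commutes with $H$, so the pair is $\delta$-causal for all $\delta$. A diagonal state has $I(\rho)=S(\rho)$. Hence the Gibbs state attains the upper bound $F_H(E)$.

\smallskip
C) Take the free scalar field $\Phi$ of mass $m$ on a circle of length $4\delta$. Let $\M$ and $\N$ be generated by the Weyl operators with Cauchy data in $(-\delta,0)$ and in $(\delta,2\delta)$. This pair is $\delta$-causal by finite propagation speed. The mode frequencies are $\omega_n=(m^2+(\pi n/2\delta)^2)^{1/2}$, $n\in\mathbb Z$. So the Gibbs hypothesis holds, and
\[
\log Z(\beta)=-\sum_n\log(1-e^{-\beta\omega_n})=e^{-\beta m+o(m)}\qquad(m\to\infty).
\]

In the ground state, the time-zero field is a centred Gaussian field with covariance $\frac12(m^2-\partial_x^2)^{-1/2}$. Its kernel is $\frac1{2\pi}\sum_n\mathsf K_0(m|x-y+4\delta n|)$, where the Bessel function $\mathsf K_0(x)=e^{-x+o(x)}$ is positive and decreasing.

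Let $w$ be a smooth probability density supported in $(0,1)$. For $m>1/\delta$, let $\Phi_1$ and $\Phi_2$ be the field smeared with $mw(-mx)$ and with $mw(m(x-\delta))$. Their variances $v_1,v_2$ are at most $\|w\|_2^2/2$. Their covariance $v_{12}$ is at least $\mathsf K_0(m\delta+2)/(2\pi)$. The observables $\sin\Phi_1\in\M$ and $\sin\Phi_2\in\N$ have mean zero, and their product has mean $e^{-(v_1+v_2)/2}\sinh v_{12}$.

By Pinsker's inequality, the ground state has $I\ge e^{-2\delta m-o(m)}$. If $\beta>2\delta$, this exceeds $\log Z(\beta)$ for large $m$. \qed

\subsection{Proof of Theorem~\ref{SCB}}\label{sec:SCB}

A) We may assume that $I(\sigma)<\infty$. Put $\eta=\eps/(\eps+E)$, so that $\eta E\le\eps$. We first construct a product state that is almost optimal for $\sigma$ and dominates a multiple of $\tau_0$. Define
\[
\nu=\int(e^{isH}-1)\rho(e^{-isH}-1)\,\mu(ds).
\]
Writing $e^{isH}=1+(e^{isH}-1)$ shows that $\bar\rho\le2\rho+2\nu$. Also $\Tr\nu=2\Tr\rho(1-e^{-H/2})\le E$. Set
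\begin{equation}\label{phi}
\varphi'=\sigma_\M+(\rho_\M-\sigma_\M)_++\eta\nu_\M ,
\end{equation}
where $(\cdot)_+$ is the positive part of a Hermitian functional. Then
\[
\varphi'(1)\le1+2\eps,\qquad\varphi'\ge\sigma_\M,\qquad\varphi'\ge\rho_\M+\eta\nu_\M\ge\tfrac\eta2\bar\rho_\M .
\]
Define $\chi'$ on $\N$ in the same way, and let $\tau$ be the state obtained by normalizing $\varphi'\otimes\chi'$. Then $\tau\ge(\eta^2/36)\tau_0$. By \eqref{chain} and \eqref{dom},
\begin{equation}\label{comp}
I(\rho)\le D(\rho_{\M\N}\|\tau),\qquad D(\sigma_{\M\N}\|\tau)\le I(\sigma)+4\eps .
\end{equation}

The distance assumption says that $|\rho_{\M\N}(X)-\sigma_{\M\N}(X)|\le\eps$ for $0\le X\le1$. Hence
\begin{align*}
T_\gamma(\rho_{\M\N}\|\tau)-T_\gamma(\sigma_{\M\N}\|\tau)&\le\min\{\eps,\;T_{\gamma\eta^2/36}(\rho_{\M\N}\|\tau_0)\},\\
T_\gamma(\tau\|\rho_{\M\N})-T_\gamma(\tau\|\sigma_{\M\N})&\le\min\{\gamma\eps,\;1\}.
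\end{align*}
Put $L_0=\log(e^6\eta^{-5}Z/\eps)$ and $L_1=L_0+\log(36/\eta^2)>0$. In the first integral of \eqref{frenkel}, use the bound $\eps$ for $L\le L_1$, and Proposition~\ref{tail} for $L>L_1$. The second integral contributes at most $\eps\log(1/\eps)+\eps$. Thus
\[
D(\rho_{\M\N}\|\tau)-D(\sigma_{\M\N}\|\tau)\le\eps L_1+(E+4\eps)+\eps\log\frac1\eps+\eps .
\]
Together with \eqref{comp}, this gives
\[
I(\rho)-I(\sigma)\le E+\eps\log Z+2\eps\log\frac1\eps+7\eps\log\Big(1+\frac E\eps\Big)+(15+\log36)\eps .
\]
This proves \eqref{SCB1}. To get \eqref{SCB2}, take $\beta=\beta_H(E/\eps)$ in \eqref{SCB1}, and note that $\beta E/\eps\le F_H(E/\eps)$ by \eqref{F}.

\smallskip
B) The upper estimate follows from \eqref{SCB2} and Remark~\ref{remR}. For the lower estimate we adapt the extremal pair of \cite{BDJS}, in which a weight $\eps$ is moved to a hot Gibbs distribution.

Give the eigenvectors of $H$ with indices $0,1,2,3$ the labels $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$. Give the eigenvector with index $n\ge4$ the label $(n,n)$. Let $\M$ consist of the diagonal operators that depend only on the first label, and $\N$ of those that depend only on the second. This pair is $\delta$-causal for all $\delta$. On diagonal states, $I$ is the Shannon mutual information of the two labels.

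Fix $q\in(0,\frac14)$ with $E'\doteq E-q(h_1+h_2)>0$, and let $\eps$ be small. Take the Gibbs distribution of mean energy $E'/\eps-h_4$, and move the weight of the levels $0,\dots,3$ to level $4$. The resulting distribution $w$ has mean energy at most $E'/\eps$. By concavity of $F_H\ge0$, its entropy satisfies
\[
S(w)\ge F_H(E'/\eps-h_4)-\log5\ge\frac{E'-\eps h_4}{E}F_H(E/\eps)-\log5 .
\]

Let $\sigma$ have the weights $1-2q-\eps$, $q$, $q$, $\eps$ on the levels $0,1,2,3$. Obtain $\rho$ from $\sigma$ by redistributing the weight of level $3$ according to $w$. Both states lie in $\C_{H,E}$, and their trace distance is $\eps$.

In passing from $\sigma$ to $\rho$, the joint entropy grows by $\eps S(w)$. Each marginal entropy grows by
\[
\eps S(w)+\eps\log\frac1\eps+(q+\eps)\log(q+\eps)-q\log q\ \ge\ \eps S(w)+\eps\log\frac q\eps .
\]
Therefore $I(\rho)-I(\sigma)\ge\eps S(w)+2\eps\log(q/\eps)$. Divide by $\eps F_H(E/\eps)+2\eps\log(1/\eps)$. The lower limit of the ratio as $\eps\to0$ is at least $E'/E$, which tends to $1$ as $q\to0$. \qed

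\subsection{Proof of Theorem~\ref{IV}}\label{sec:IV}

Write $N=N(1)$ and $c_n=\|Y_n\|$, omitting terms with $c_n=0$. Taking $a=1$ in \eqref{nuc} shows that $N\ge\sum_nc_n\ge1$. By polar decomposition there are normal states $\omega_n$ on $\M$ with $|\ell_n(a)|^2\le\omega_n(a^*a)$. Define the state $\omega=N^{-2/3}\sum_nc_n^{2/3}\omega_n$. We claim that, for each $\eps\in(0,1]$, Propositions~\ref{key} and~\ref{tail} hold with
\begin{equation}\label{new}
\tau_0=(\bar\rho_\M+\eps\omega)\otimes\bar\rho_\N,\qquad Z=\eps^{-1/2}N .
\end{equation}

Repeat Step 1 of Section~\ref{sec:key} with $\varphi\ge\bar\rho_\M+\eps\omega$. By \eqref{lam}, the operator $Q:a\Omega_\varphi\mapsto a\psi$ has $\|Q\|^2\le\lambda(0)\le u+5$. Furthermore,
\[
e^{-H/3}Qa\Omega_\varphi=\sum_n\ell_n(a)Y_ne^{H/3}\psi,\qquad|\ell_n(a)|\le\eps^{-1/2}(N/c_n)^{1/3}\|a\Omega_\varphi\| .
\]
This writes $e^{-H/3}Q$ as a sum of rank-one operators. Its singular values $y_0\ge y_1\ge\cdots$ therefore satisfy $\sum_jy_j\le\eps^{-1/2}Ne^{(u+1)/3}$.

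Define $G$ by \eqref{G}, now with $t(\zeta)=\sqrt2\,\zeta/3$. Since $|t|<\frac12$, the function $\det G$ is analytic and bounded in the disc. On the circle, put $v=|\im t|=\frac{\sqrt2}3|\sin\theta|$. Then $v\ge\frac13$ on half of the circle, and the mean of $v$ is $2\sqrt2/(3\pi)<\frac13$.

Apply Lemma~\ref{avg} to $e^{-itx}f_u(x)$ on the upper semicircle, and to $e^{-i\bar tx}f_u(x)$ on the lower one. With \eqref{kms}, it bounds the squared norms of the vectors $B_je^{-itH}\psi$ and $B_j^*e^{-i\bar tH}\psi$, respectively, by
\[
e^{2v(u+1)}\big[(\tfrac14+\tfrac49)(u+\tfrac23)+4\big]\le(u+5)e^{2v(u+1)} .
\]
The vectors $A_i^*\psi$ and $A_i\psi$, respectively, are images under $Q$ of unit vectors. So \eqref{wedge} gives
\[
|\det G(e^{i\theta})|\le\|{\textstyle\bigwedge^k}(e^{-vH}Q)\|\,(u+5)^{k/2}e^{kv(u+1)} .
\]
The first factor is at most $(u+5)^{k/2}$ everywhere, and at most $y_0\cdots y_{k-1}$ where $v\ge\frac13$. Jensen's inequality now yields
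\[
\prod_{j<k}s_j^2\le\prod_{j<k}(u+5)^{3/2}e^{2(u+1)/3}y_j .
\]
As before, it follows that $\sum_js_j^2\le(u+5)^{3/2}e^{u+1}\eps^{-1/2}N\le K_u/2$. The state $\omega$ does not depend on $\xi$, so Steps 4 and 5 apply unchanged. The proof of Proposition~\ref{tail} does not use the normalization of $\tau_0$. This proves the claim.

For the energy bound, take $\eps=1$ in \eqref{new} and compare $\rho_{\M\N}$ with the product state $\tau_0/2$. This gives \eqref{rough} with $N$ in place of $Z$ and an extra term $\log2$. The $n$-th tensor power of the expansion \eqref{nuc} holds on the $n$-th von Neumann tensor power of $\M$, because both sides are normal maps. Its constant is $N^n$. The limit $n\to\infty$ again removes the lower-order terms.

For the semicontinuity bound, add $\eps\omega$ to $\varphi'$ in \eqref{phi}. Then $\varphi'(1)\le1+3\eps$ and $\tau\ge(\eta^2/48)\tau_0$. The argument of Section~\ref{sec:SCB} goes through with $16+\log48<20$ in place of $15+\log36$.

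Finally, the resulting bound tends to $\beta E$ as $\eps\to0$. If $\beta$ can be taken arbitrarily small, uniform continuity follows. \qed

\end{document}
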